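\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\title{Precision, Unlabelled Data and Generalisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rad}{\widehat{\mathcal{R}}}
\newcommand{\RRad}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
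\DeclareMathOperator{\errsam}{\widehat{err}}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\sens}{sens}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\maketitle

\begin{abstract}
Quantising the outputs of real-valued predictors simplifies each predictor, but it can make the class as a whole statistically more complex. We determine by how much. Consider classes whose fat-shattering dimension at scale $\gamma$ is at most $\gamma^{-p}$, where $p>1$ and $p\neq2$, and bounded stochastic quantisers that have $K$ output levels and may inspect $n$ unlabelled points. We prove that the minimax value of bias plus Rademacher complexity on $m$ labelled points is, up to constant factors,
\[
 m^{-1/\max\{p,2\}}+\big(mK(n+1)^{1/p}\big)^{-1/(p+1)} .
\]
The first term is the full precision rate and the second is the price of quantisation. This has three consequences. 1) Without unlabelled data, stochastic rounding is optimal, and at fixed precision a power of $m$ is necessarily lost. 2) Precision and unlabelled data matter only through $K^p(n+1)$, so one extra bit is worth a $2^p$-fold increase of the unlabelled sample. 3) A single bit retains the full precision rate exactly when $n$ is at least of order $m^{\min\{1,\,p(p-1)/2\}}$.
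\end{abstract}

\section{Introduction}

Low precision models are widely used \cite{Hubara}, and replacing a predictor by a simpler one is also a standard route to generalisation bounds \cite{Arora}. Turner and Kab\'an \cite{TK} put both uses in one framework. A class $\Hil$ is mapped by an approximation operator $A_\omega$, possibly random, and the learner is trained through this operator. Their bounds have two main terms: the sensitivity $\E|f-A_\omega f|$, and the expected Rademacher complexity $\E_\omega\RRad_m(A_\omega\Hil)$ of the approximating class. Three resources appear, namely labelled data, unlabelled data, and the granularity of the approximation.

In that framework the operator is given, and the bounds are useful when its image has low complexity. It is natural to ask whether such an operator exists, and how the three resources can be traded against each other. For the quantisation of outputs the answer is not obvious, because fewer levels need not mean lower complexity. The linear functionals of norm at most one on the unit ball of a Hilbert space have complexity at most $m^{-1/2}$, while their signs have infinite VC dimension. One may hope to avoid such a loss by randomising, by treating each predictor as a whole instead of rounding its values separately, or by adapting the operator to unlabelled data.

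We allow all of these at once, and find the optimal trade-off up to constant factors.

\subsection{Contributions}
\begin{itemize}
\item Section \ref{sec:prelim} defines calibrated stochastic quantisers and states the main result, Theorem \ref{thm:main}.
\item Section \ref{sec:round} shows that stochastic rounding with step $\Delta$ adds at most a constant times $(\Delta/m)^{1/(p+1)}$ to the Rademacher complexity (Proposition \ref{prop:noise}). Only the fat-shattering dimension is used, and no logarithm is lost.
\item Section \ref{sec:cal} constructs an exactly unbiased quantiser for which $n$ unlabelled points have the effect of multiplying the number of levels by $n^{1/p}$ (Proposition \ref{prop:upper}).
\item Section \ref{sec:lower} constructs one class on which no quantiser does better, for any $m$, $n$ and $K$ (Proposition \ref{prop:lower}). This is the main step.
\item Section \ref{sec:disc} deduces a threshold for schemes of fixed granularity. For sensitivity of order $1/K$ and complexity decaying as $m^{-1/2}$, of the order of $K^p$ unlabelled points are necessary and sufficient (Corollary \ref{cor:threshold}).
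\end{itemize}

\subsection{Closest related work}

The complexity term that we study is the one in \cite[Section 4.2]{TK}. There, following \cite{BB}, unlabelled data serve to estimate sensitivities. Here they serve to choose the operator. Building covers from unlabelled points is a standard idea, see \cite{HKLM}.

Stochastic rounding is classical. Examples of its use are gradient compression \cite{QSGD} and the derandomisation of classifiers \cite{Cotter}. Rounding to one bit amounts to passing to subgraphs, and the exponent $1/(p+1)$ is known for classes of sets with bracketing entropy of order $\gamma^{-p}$ \cite{Dudley,Han}. Those results concern one particular binary class. They do not exclude a better binary representation of the same real-valued class, and our assumption gives no control of bracketing entropy.

Obstructions to binary representations are known for partial concept classes, which can have VC dimension one and yet no extension of finite VC dimension \cite{AHHM}. See \cite{Pabbaraju,BKT} for recent strengthenings. In the positive direction, extensions built on a given finite sample yield covering and uniform convergence bounds for real-valued classes \cite{Aiyer,AHMW}. The unbiased compressors of Daniely and Granot \cite{DG19,DG24} may also depend on the sample. We know of no earlier result that determines the rate over all randomised quantisers, or its dependence on precision and unlabelled data.

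Several ingredients of the proofs are borrowed. The sets in Lemma \ref{lem:count} are the coordinate convex hulls of Rudelson and Vershynin \cite{RV}. Drawing one term of a telescoping sum and rescaling it is a standard debiasing device, used for compression in \cite{DG24}. The clamping in Section \ref{sec:cal} is a variant of adaptive truncation in chaining \cite{Ossiander}. The lower bound hides a parameter by Shamir's secret sharing \cite{Shamir}.

\section{Generalisation after quantisation}

\subsection{Notations and preliminaries}\label{sec:prelim}

All domains and hypothesis classes are countable. For a sample $S=(x_1,\dots,x_m)\in\X^m$, let $P_S$ be its empirical measure and $\|\cdot\|_S$ the norm of $L_2(P_S)$. With independent uniform signs $\sigma_k$ and a marginal distribution $P$, write
\[
 \Rad_S(\F)=\frac1m\E_\sigma\sup_{f\in\F}\sum_{k=1}^m\sigma_kf(x_k),\qquad \RRad_m(\F)=\E_{S\sim P^m}\Rad_S(\F).
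\]
A finite set $Y$ is $\gamma$-shattered by $\F$ if there is $s\colon Y\to\R$ such that, for every $Y'\subseteq Y$, some $f\in\F$ has $f\ge s+\gamma$ on $Y'$ and $f\le s-\gamma$ on $Y\setminus Y'$. The largest size of such a set is $\fat_\gamma(\F)$.

Fix $p>1$ with $p\ne2$, and $B\ge12$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend on $p$ and, in lower bounds, on $B$.

\begin{ass}\label{ass:fat}
$\Hil\subseteq[-1,1]^\X$ and $\fat_\gamma(\Hil)\le\gamma^{-p}$ for all $\gamma>0$.
\end{ass}

\begin{defn}[Calibrated stochastic quantiser]
Let $K\ge2$ and $n\ge0$. A \emph{$(K,n)$-quantiser} assigns to each $U\in\X^n$ and each value of an independent random seed $\omega$ a set $V\subseteq[-B,B]$ of at most $K$ levels, and an arbitrary map $A_{U,\omega}\colon\Hil\to V^\X$. With $U\sim P^n$, put
\begin{align*}
 \sens(A)&=\sup_P\sup_{f\in\Hil}\E_{U,\omega}\|f-A_{U,\omega}f\|_{L_1(P)},\\
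 \bias(A)&=\sup_P\sup_{f\in\Hil}\E_U\|f-\E_\omega A_{U,\omega}f\|_{L_1(P)},\\
 \comp_m(A)&=\sup_P\E_{U,\omega}\RRad_m(A_{U,\omega}\Hil).
\end{align*}
\end{defn}

For $n=0$ these are the bounded, finite-valued stochastic approximation schemes of \cite{TK}. Suppose that $\hat f$ minimises $\errsam(A_{U,\omega}f)$ on $m$ labelled points independent of $(U,\omega)$, for a $\rho$-Lipschitz loss. Symmetrisation and contraction give
\[
 \E\err(A_{U,\omega}\hat f)\le\inf_{f\in\Hil}\err(f)+\rho\sens(A)+2\rho\comp_m(A).
\]
If the loss is affine in the prediction, then $\sens(A)$ can be replaced by $\bias(A)$, which is never larger. The complexity term also measures actual overfitting. For the loss $-yf(x)$ and labels that are independent uniform signs, the expected largest gap between true and empirical error over a class equals its Rademacher complexity.

\begin{thm}[The price of quantisation]\label{thm:main}
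For $m\ge1$, $n\ge0$ and $K\ge2$, let
\[
 r_m=m^{-1/\max\{p,2\}},\qquad T=\big(mK(n+1)^{1/p}\big)^{-1/(p+1)} .
\]
Then
\[
 \sup_{\Hil}\ \inf_A\ \big\{\bias(A)+\comp_m(A)\big\}\asymp r_m+T,
\]
where $\Hil$ ranges over the classes satisfying Assumption \ref{ass:fat} and $A$ over their $(K,n)$-quantisers. The upper bound is attained with zero bias. The lower bound holds for one class, simultaneously for all $m$, $n$ and $K$.
\end{thm}

Here $r_m$ is the worst-case Rademacher complexity of $\Hil$ itself. Comparing the two terms shows that quantisation is free, up to constants, precisely when
\[
 K^p(n+1)\gtrsim m^{\min\{1,\,p(p-1)/2\}} .
\]
For example, if $p=3/2$ then the full precision rate is $m^{-1/2}$. The best one-bit rate without unlabelled data is $m^{-2/5}$, and it takes about $m^{3/8}$ unlabelled points to remove the loss.

The theorem follows from Propositions \ref{prop:upper} and \ref{prop:lower}. Besides symmetrisation, contraction, Massart's lemma, Dudley's chaining bound and the inequalities of Bernstein and McDiarmid, we use four published results. Covering numbers are denoted by $\mathcal N$.

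\begin{enumerate}
\item[(F1)] For a bounded class, $\fat_\gamma(\F)\lesssim\gamma^{-p}$ holds for all $\gamma>0$ if and only if $\log\mathcal N(\F,\|\cdot\|_S,s)\lesssim s^{-p}$ holds for all $S$ and $s>0$. Each constant depends only on the other and on $p$ \cite[Theorem 1.3 and Section 5]{RV}.
\item[(F2)] There are absolute constants $c,C>0$ such that a class on $m$ points which lies in a sup-norm ball of radius $s$ is covered by $\exp(Cv\log^2(em/v))$ such balls of radius $s/2$, where $v=\max\{1,\fat_{cs}\}$ \cite[Theorem 4.4]{RV}.
\item[(F3)] A family of subsets of a finite set shatters at least as many sets as it has members \cite{Pajor}.
\item[(F4)] There is an absolute constant $C$ with the following property. If $W\subseteq\R^m$ and $\E\sup_{w\in W}\langle\sigma,w\rangle\le b$, then for each $s>0$ the set $W$ is covered by $\exp(Cb^2/s^2)$ translates of $s\mathcal B_2+Cb\,\mathcal B_1$, where $\mathcal B_1,\mathcal B_2$ are the unit balls of $\ell_1^m,\ell_2^m$. This is Talagrand's minoration for Bernoulli processes \cite{Talagrand}. It also follows from \cite{BL} and Sudakov's inequality.
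\end{enumerate}

We call a class \emph{regular} if it satisfies the conditions in (F1). The entropy condition shows that regularity passes to subclasses, to $\F-\F$, and to $\{x\mapsto\psi_x(f(x)):f\in\F\}$ for fixed $1$-Lipschitz maps $\psi_x$. Dudley's bound gives $\Rad_S(\F)\lesssim r_m$ for regular $\F$. Applying (F2) at successive dyadic radii gives, on any $m$ points,
\begin{equation}\label{eq:sup}
 \log\mathcal N(\F,\|\cdot\|_\infty,\gamma)\lesssim\gamma^{-p}\log^2(e+m\gamma^p).
\end{equation}

\subsection{Stochastic rounding without unlabelled data}\label{sec:round}

Let $(\omega_x)_{x\in\X}$ be independent and uniform on $[0,1)$. Stochastic rounding to the grid $v+\Delta\mathbb Z$, and its error, are
\[
 Qf(x)=v+\Delta\Big\lfloor\frac{f(x)-v}{\Delta}+\omega_x\Big\rfloor,\qquad Zf=Qf-f.
\]
At each point, $\E Zf=0$ and $|Zf|\le\Delta$. Moreover, $Qf-Qg$ takes its values in the two multiples of $\Delta$ adjacent to $f-g$. Hence
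\begin{equation}\label{eq:round}
 |Zf-Zg|\le\Delta,\qquad \E(Zf-Zg)^2\le\Delta|f-g|,\qquad \Pr(Qf\ne Qg)\le|f-g|/\Delta .
\end{equation}
We first count the rounded functions.

\begin{lem}\label{lem:count}
Let $\F$ be regular, and let $M$ be the number of restrictions of $Q\F$ to $N$ given distinct points. Then $\log\E M\lesssim(N/\Delta)^{p/(p+1)}$.
\end{lem}

\begin{proof}
For a set $I$ of $d\ge1$ of the points, let $W_I$ consist of those $t\in\R^I$ for which $(\ind[f(x)\ge t_x])_{x\in I}$ takes all $2^d$ values as $f$ ranges over $\F$. Given $t\in W_I$, some $f\in\F$ lies above $t$ on any prescribed subset of $I$ and below $t$ on the rest. Thus every set that is $\gamma$-shattered by $W_I$ is $\gamma$-shattered by $\F$. By (F1), $W_I$ is covered by $e^{O(d)}$ balls of radius $d^{-1/p}$ in the normalised Euclidean norm. Therefore
\[
 \vol(W_I)\le(Cd^{-1/p})^d .
\]

The value $Qf(x)$ is determined by comparing $f(x)$ with the thresholds in $\Lambda_x=v+\Delta(\mathbb Z-\omega_x)$. Apply (F3) to the sets $\{(x,t):t\in\Lambda_x,\ f(x)\ge t\}$, noting that only finitely many thresholds matter. A shattered set contains at most one threshold for each $x$, so it corresponds to a point of $W_I\cap\prod_{x\in I}\Lambda_x$ for some $I$. This lattice is uniformly shifted, so the expected number of such points is $\vol(W_I)/\Delta^{|I|}$. With $D=(N/\Delta)^{p/(p+1)}$ we obtain
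\[
 \E M\le1+\sum_{d\ge1}\Big(\frac{eN}{d}\cdot\frac{Cd^{-1/p}}{\Delta}\Big)^d
 \le\sum_{d\ge0}\Big(\frac{(C'D)^d}{d!}\Big)^{1+1/p}\le e^{(1+1/p)C'D}.\qedhere
\]
\end{proof}

\begin{prop}[Complexity of the rounding error]\label{prop:noise}
For regular $\F$ and any sample $S$ of size $m$,
\begin{equation}\label{eq:noise}
 \E_\omega\Rad_S(Z\F)\lesssim(\Delta/m)^{1/(p+1)} .
\end{equation}
More generally, if $\F_1,\dots,\F_M$ are regular and $E_1,\dots,E_M\subseteq[m]$ have size at most $\mu m$, then
\begin{equation}\label{eq:union}
 \frac1m\E_{\omega,\sigma}\max_{l\le M}\sup_{f\in\F_l}\sum_{k\in E_l}\sigma_kZf(x_k)
 \lesssim\Big(\frac{\Delta\mu^p}{m}\Big)^{1/(p+1)}+\Delta\sqrt{\frac{\mu\log M}{m}} .
\end{equation}
\end{prop}

Take the grid of $K$ equally spaced points from $-1$ to $1$. Then $Q$ is an unbiased $(K,0)$-quantiser with sensitivity at most $2/(K-1)$ and complexity $\lesssim r_m+(Km)^{-1/(p+1)}$. This is the upper bound of Theorem \ref{thm:main} for $n=0$.

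\begin{proof}[Proof of Proposition \ref{prop:noise}]
First suppose that $S$ consists of $N$ distinct points. Put $\delta=(\Delta/N)^{1/(p+1)}$ and $D=\delta^{-p}$, so that $\Delta D=N\delta$. For $l\ge0$, take a minimal $2^l\delta$-net inside $\F$ for the norm $\|\cdot\|_S$. Its log-cardinality is $\lesssim2^{-lp}D$, and for large $l$ it is a singleton. Link each net point to a nearest point of the next net. By \eqref{eq:round} and Bernstein's maximal inequality, the expected maximum of $\sum_k\sigma_kZf(x_k)$ over the finest net is
\[
 \lesssim\sum_{l\ge0}\Big(\sqrt{\Delta N2^l\delta\cdot2^{-lp}D}+\Delta2^{-lp}D\Big)\lesssim N\delta,
\]
because $p>1$.

Let $\pi f$ be the point of the finest net nearest to $f$, and put
\[
 Y=\sup_f\sum_k\ind[Qf(x_k)\ne Q\pi f(x_k)].
\]
By \eqref{eq:round}, $\sum_k|Zf(x_k)-Z\pi f(x_k)|\le N\delta+\Delta Y$, and for each fixed $f$ the sum defining $Y$ has mean at most $D$. Given $\omega$, each vector of indicators is determined by a pair of rounded vectors. Symmetrisation, Massart's lemma, Cauchy--Schwarz and Lemma \ref{lem:count} therefore give $\E Y\le D+C\sqrt{D\,\E Y}$. So $\E Y\lesssim D$, and
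\begin{equation}\label{eq:distinct}
 \E\sup_f\sum_{k\le N}\sigma_kZf(x_k)\lesssim N\delta=\Delta^{1/(p+1)}N^{p/(p+1)} .
\end{equation}

For a general sample, let $\xi_x$ be the sum of the signs attached to the point $x$. Conditionally on their absolute values, the nonzero $\xi_x$ have independent uniform signs. Write $|\xi_x|=\sum_{j\ge1}\ind[|\xi_x|\ge j]$, and apply \eqref{eq:distinct} to each set $\{x:|\xi_x|\ge j\}$. Its expected size is at most $m/j^2$. Jensen's inequality and the convergence of $\sum_jj^{-2p/(p+1)}$ give \eqref{eq:noise}.

Finally, let $Y_l$ be the supremum over $\F_l$ in \eqref{eq:union}. By \eqref{eq:noise}, $\E Y_l\lesssim\Delta^{1/(p+1)}(\mu m)^{p/(p+1)}$. Changing one sign in $E_l$ changes $Y_l$ by at most $2\Delta$. Changing $\omega_x$ changes $\E_\sigma Y_l$ by at most $\Delta\sqrt{w_x}$, where $w_x$ is the multiplicity of $x$ in $E_l$. McDiarmid's inequality, applied first in $\sigma$ and then in $\omega$, shows that $Y_l-\E Y_l$ is subgaussian with variance proxy $\lesssim\Delta^2\mu m$. The maximal inequality for subgaussian variables gives \eqref{eq:union}.
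\end{proof}

\subsection{Trading precision for unlabelled data}\label{sec:cal}

Unlabelled data let us split a predictor into a coarse part, which belongs to a finite class, and a residual of size about $n^{-1/p}$. We will devote all $K$ levels to the residual, but do so only with probability about $n^{-1/p}$. The difficulty is that a function which is small on $U$ may be large elsewhere. The next lemma controls how often this happens.

\begin{lem}\label{lem:sparse}
Let $\F$ be regular, let $1\le n\le m$, and let $U\sim P^n$ and $S\sim P^m$ be independent. For $s,\gamma>0$ and $\tau\in\{1,(p+1)/2\}$,
\[
 \E\sup\big\{P_S(|f|>\gamma):f\in\F,\ \|f\|_U\le s\big\}\lesssim\frac{s^2}{\gamma^2}+(\gamma n^{1/p})^{-\tau},
\]
where an empty supremum is zero.
\end{lem}

\begin{proof}
We may assume that $\gamma n^{1/p}\ge1$. Since $P_S$ is the average of the empirical measures of the subsamples of size $n$, we may also assume that $m=n$. Pair the points of $U$ with those of $S$, and condition on the unordered pairs. Take a sup-norm $\gamma/4$-cover of $\F$ on these points, of size $M$ as in \eqref{eq:sup}.

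For a centre $g$, let $Y_g$ and $Y'_g$ count the points of $U$ and of $S$ at which $|g|>3\gamma/4$. The pairs contribute independently to $Y'_g-2Y_g$. Each contributes $0$, or $-1$, or a uniform element of $\{1,-2\}$. As $e^{1/3}+e^{-2/3}<2$, we have $\E\exp((Y'_g-2Y_g)/3)\le1$, and hence $\E\max_g(Y'_g-2Y_g)\le3\log M$.

If $\|f\|_U\le s$ and $g$ covers $f$, then $nP_S(|f|>\gamma)\le Y'_g$ and $Y_g\le nP_U(|f|>\gamma/2)\le4ns^2/\gamma^2$. The required expectation is thus at most $8s^2/\gamma^2+3(\log M)/n$. Now use \eqref{eq:sup} and $\tau<p$.
\end{proof}

\begin{prop}[An optimal calibrated quantiser]\label{prop:upper}
Under Assumption \ref{ass:fat}, for all $m,n,K$ there is a $(K,n)$-quantiser such that $\E_\omega A_{U,\omega}f=f$ for every $U$ and $f$, and $\comp_m(A)\lesssim r_m+T$. Its levels are fixed and equally spaced, and they lie in $[-12,12]$.
\end{prop}

\begin{proof}
The case $n=0$ was treated above. For $n\ge m$ we have $T\le r_m$, so we may discard points and assume $1\le n\le m$. Put $J=\lfloor p^{-1}\log_2n\rfloor$. Then $2^{Jp}\le m$ and $T\asymp(2^{-J}/(Km))^{1/(p+1)}$.

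\emph{Construction.} For $0\le j\le J$, take a $2^{-j}$-net inside $\Hil$ for $\|\cdot\|_U$, of log-cardinality $\lesssim2^{jp}$. Let $\pi_jf$ be a nearest net point to $f$. Write $\cl(z;y,r)$ for the point of $[y-r,y+r]$ nearest to $z$. For $0\le i\le J$, put $j_i=\lceil(i+J)/2\rceil$ and define, pointwise on $\X$,
\begin{align*}
 a_{i,i}&=\pi_if,\\
 a_{i,j}&=\cl\Big(a_{i,j-1};\ \pi_jf,\ 2^{-i}\big(1-\tfrac1{j-i+1}\big)\Big)\qquad(i<j\le j_i),\\
 a_i&=\cl\big(a_{i,j_i};\ f,\ 2^{1-i}\big).
\end{align*}
Set $a_{i,j}=a_{i,j_i}$ for $j>j_i$, and also $a_{-1}=a_{-1,j}=0$ and $a_{J+1}=f$. The following properties are immediate from the definitions and the triangle inequality.
\begin{enumerate}
\item[(a)] $a_{i,j}$ depends on $f$ only through $(\pi_0f,\dots,\pi_jf)$, which takes $\exp(O(2^{jp}))$ values.
\item[(b)] $a_{i,j}$ and $a_{i,j-1}$ differ only where $|\pi_jf-\pi_{j-1}f|>2^{-i}/((j-i)(j-i+1))$.
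\item[(c)] $a_i$ and $a_{i,j_i}$ differ only where $|f-\pi_{j_i}f|>2^{-i}$.
\end{enumerate}
Let $g_i=a_i-a_{i-1}$ for $0\le i\le J+1$, and $g_i=0$ for larger $i$. Then $f=\sum_ig_i$ and $|g_i|\le6\cdot2^{-i}$ everywhere. Let $Q_i$ be stochastic rounding to $K$ equally spaced points from $-6\cdot2^{-i}$ to $6\cdot2^{-i}$. Denote its error by $Z_i$ and its step by $\Delta_i\asymp2^{-i}/K$.

The quantiser draws one index $i\ge0$ with probability $2^{-i-1}$, and maps every $f$ to $2^{i+1}Q_ig_i$. It is unbiased and has the stated levels. Write $\Rad_S(g)$ for the complexity of the class traced out by an expression $g$ as $f$ ranges over $\Hil$. For a fixed $P$, we have to show that
\[
 \sum_{i=0}^{J+1}\E\Rad_S(Q_ig_i)\lesssim r_m+T .
\]
The function $g_{J+1}=\cl(f-\pi_Jf;0,2^{1-J})$ ranges over a regular class, so its term is $\lesssim r_m+T$ by \eqref{eq:noise}. For $i\le J$, put $g_{i,j}=\cl(a_{i,j}-a_{i-1,j};0,6\cdot2^{-i})$ and write
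\begin{equation}\label{eq:tele}
 Q_ig_i=Q_ig_{i,i}+\sum_{j=i+1}^{j_i}(Q_ig_{i,j}-Q_ig_{i,j-1})+(Q_ig_i-Q_ig_{i,j_i}).
\end{equation}

\emph{The finite terms.} By (a), the summand of index $j$ ranges over a class of log-cardinality $\lesssim2^{jp}$. It is bounded by $12\cdot2^{-i}$. By (b), it vanishes unless $|\pi_jf-\pi_{j-1}f|>2^{-i}(j-i+2)^{-2}$. Apply Lemma \ref{lem:sparse} to $\Hil-\Hil$ with $s=3\cdot2^{-j}$ and $\tau=1$. The expected largest fraction of $S$ on which the summand is nonzero is
\[
 \lesssim(j-i+2)^4(4^{i-j}+2^{i-J})\lesssim(j-i+2)^44^{i-j},
\]
since $2j\le i+J+1$. By Massart's lemma, its expected complexity is $\lesssim(j-i+2)^22^{j(p/2-1)}/\sqrt m$. The same bound with $j=i$ holds for $Q_ig_{i,i}$. As $j-i\le\min\{j,J+1-j\}$, all these terms together contribute at most a constant times
\begin{equation}\label{eq:finite}
 \frac1{\sqrt m}\sum_{j=0}^J\big(3+\min\{j,J-j\}\big)^32^{j(p/2-1)}\lesssim r_m .
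\end{equation}
Indeed, the sum is bounded if $p<2$, and it is $\lesssim2^{J(p/2-1)}\le m^{1/2-1/p}$ if $p>2$.

\emph{The last term.} Fix $i\le J$, and let
\[
 \mu=2\sup\big\{P_S(|d|>2^{-i-1}):d\in\Hil-\Hil,\ \|d\|_U\le2^{1-j_i}\big\}.
\]
Lemma \ref{lem:sparse} gives $\E\mu\lesssim2^{i-J}$. Group the members of $\Hil$ by $(\pi_0f,\dots,\pi_{j_i}f)$. Within a group, $g_{i,j_i}$ is a fixed function. Also $g_i(x)$ is a difference of two nondecreasing $1$-Lipschitz functions of $f(x)$, so $g_i$ ranges over a regular class. Use \eqref{eq:sup} to split the groups into cells of sup-norm diameter at most $2^{-i-1}$ on $S$. The total number $M$ of cells satisfies
\[
 \sqrt{\log M}\lesssim2^{j_ip/2}+2^{ip/2}\log(e+m2^{-ip}).
\]
Choose a representative $f_0$ of a cell. Let $E$ be the set of indices $k$ such that $|f_0-\pi_jf_0|(x_k)>2^{-i-1}$ for $j=j_i$ or, when $i\ge1$, for $j=j_{i-1}$. Then $|E|\le\mu m$. By (c), every member of the cell has $g_i=g_{i,j_i}$ at the sample points outside $E$. On $S$, the last term of \eqref{eq:tele} therefore equals
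\begin{equation}\label{eq:last}
 (g_i-g_{i,j_i})+\ind_EZ_ig_i-\ind_EZ_ig_{i,j_i}.
\end{equation}

The first part of \eqref{eq:last} ranges over a class with radius at most $12\cdot2^{-i}\sqrt\mu$ and entropy $\lesssim2^{j_ip}+s^{-p}$ at scale $s$, both in $\|\cdot\|_S$. Two members at distance $\alpha$ are at $L_1(P_S)$ distance at most $\sqrt{2\mu}\,\alpha$. Chaining down to scale $\alpha$ bounds its complexity by a constant times
\[
 \sqrt\mu\,\alpha+\frac1{\sqrt m}\int_\alpha^{12\cdot2^{-i}\sqrt\mu}\big(2^{j_ip/2}+s^{-p/2}\big)\,ds,
\]
where the integral is zero if its limits are reversed. Take $\alpha=0$ if $p<2$ and $\alpha=(\mu m)^{-1/p}$ if $p>2$. The result is $\lesssim2^{-i}2^{j_ip/2}\sqrt{\mu/m}+\mu^cr_m$, for some $c=c(p)\in(0,1)$. Its expectation is $\lesssim2^{j_i(p/2-1)}/\sqrt m+2^{c(i-J)}r_m$. Each $j$ equals $j_i$ for at most two values of $i$, so these bounds sum to $O(r_m)$ by \eqref{eq:finite}.

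To the other two parts of \eqref{eq:last} we apply \eqref{eq:union}, with one class for each cell. Put $l=J-i$ and $z=m2^{-Jp}\ge1$. After taking expectations, the bound is a constant times
\[
 T\,2^{-l(p-1)/(p+1)}+\frac{2^{j_i(p/2-1)}}{\sqrt m}+\frac{2^{-J}\log(e+z)}{K\sqrt z}\,(l+1)2^{-l(p-1)/2}.
\]
Since $p>1$, the last fraction is $\lesssim2^{-J}(Kz)^{-1/(p+1)}\asymp T$. Summing over $i$ gives $O(r_m+T)$ and completes the proof.
\end{proof}

\section{A class that no quantiser can improve on}\label{sec:lower}

A lower bound for stochastic rounding would not be enough, because a quantiser can exploit the structure of the class. If every predictor is the sum of a simple part and a small complex part, it can quantise the two parts separately, as we have just done. We need a class which splits in this way on each of many subsets of the domain, while no single splitting works on most of those subsets.

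\begin{prop}[Lower bound]\label{prop:lower}
There is a class $\Hil^*$ satisfying Assumption \ref{ass:fat} such that, for all $m,n,K$ and every $(K,n)$-quantiser $A$ of $\Hil^*$:
\begin{enumerate}
\item[(i)] $\bias(A)+\comp_m(A)\gtrsim r_m$;
\item[(ii)] if $n<m$ and $\bias(A)\le\frac1{16}(24(n+1))^{-1/p}$, then $\comp_m(A)\gtrsim T$.
\end{enumerate}
\end{prop}

We have $T\le r_m$ when $n\ge m$, and $T\le(n+1)^{-1/p}$ when $n<m$. So the proposition gives the lower bound of Theorem \ref{thm:main}. For $n=0$, part (ii) applies even to schemes whose sensitivity is a small constant. The proof occupies the rest of this section.

\subsection{Construction and fat-shattering dimension}

Fix $n<m$ and $K$. For a small constant $\kappa=\kappa(p,B)>0$, put
\[
 N=2(n+1),\quad a=(12N)^{-1/p},\quad\eps=\kappa T,\quad\theta=\eps/a,\quad k=\lfloor\eps^{-p}/4\rfloor,\quad q=2^k,\quad L=2^{\lfloor k/4\rfloor}.
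\]
Then
\begin{equation}\label{eq:param}
 \eps\le\kappa,\qquad\theta\le24^{1/p}\kappa\le\tfrac12,\qquad mK\theta=24^{1/p}\kappa^{p+1}\eps^{-p}.
\end{equation}
Let $\FF$ be the field with $q$ elements, let $\chi\colon\FF\to\{-1,1\}$ be a nontrivial additive character, and let $\lambda_1,\dots,\lambda_L\in\FF$ be distinct. Write the points of $\X_0=(\FF^2)^L$ as $x=((t_j,y_j))_{j\le L}$. For $w,z\in\FF$ and $e\in\FF^L$, define
\[
 \Sigma(w,z,e)=\{x:y_j=(z+\lambda_jw)t_j+e_j\text{ for all }j\},\qquad
 \Theta_w(x)=\theta\sum_{j=1}^L\chi(wt_j).
\]
We call $\Sigma(w,z,e)$ a \emph{support}. Its slopes $z+\lambda_jw$ are secret shares of $w$: any two determine $w$ and $z$, and one alone is compatible with every $w$. Two distinct supports through a common point have different pairs $(w,z)$, so they share at most one slope. Their common points therefore agree in all coordinates except possibly one. If the supports have the same $w$, they have at most one common point.

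The domain is $[N]\times\X_0$. The class $\Hil$ consists of the zero function and all functions
\[
 f(i,x)=a\cos\Theta_w(x)\,\ind[x\in\Sigma(w,z_i,e_i)].
\]
Here $z_i\in\FF$ and $e_i\in\FF^L$ are chosen freely in each of the $N$ copies of $\X_0$, while $w$ is common to all copies.

A \emph{line} of direction $j$ and slope $s$ is a subset of $\X_0$ in which all coordinates except the $j$th are fixed, and $y_j=st_j+\text{const}$. It has $q$ points. A support that contains two points of a line contains the whole line, and then $f$ varies by at most $2a\theta=2\eps$ along it.

\begin{lem}\label{lem:fat}
The class $\Hil$ satisfies Assumption \ref{ass:fat}.
\end{lem}

\begin{proof}
No point is $\gamma$-shattered for $\gamma>a$. At any point of a shattered set, at least one of the two requirements $f\ge s+\gamma$ and $f\le s-\gamma$ excludes the value zero. Choose such a requirement and call it the nonzero side.

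Suppose that four points of one copy are $\gamma$-shattered. Taking all four nonzero sides gives a support containing them. Any two of the points also lie in a different support, obtained by switching sides at a third point. So any two of them differ in exactly one coordinate. This must be the same coordinate for all pairs, and hence the four points lie on a line. Keep the nonzero sides at two of them. The other two are then shattered by functions whose values at these two points differ by at most $2\eps$. Comparing the patterns (high, low) and (low, high) gives $4\gamma\le4\eps$. Thus for $\eps<\gamma\le a$ we have $\fat_\gamma(\Hil)\le3N\le\gamma^{-p}$.

Now take any shattered set, with $d_i$ points in copy $i$ and $d$ points in all. For fixed $w$, distinct supports share at most one point. So they have at most $1+d_i+\binom{d_i}2\le8\cdot2^{d_i/2}$ traces on the points of copy $i$, counting the empty trace. The restriction of $f$ is determined by $w$ and these traces. Hence $2^d\le q\,8^N2^{d/2}$, and $d\le2k+6N\le\eps^{-p}$. This covers $\gamma\le\eps$.
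\end{proof}

\subsection{Two estimates}

The first estimate is where discreteness enters. A class with separated levels and small Rademacher complexity has a small cover.

\begin{lem}\label{lem:cover}
Let $\G$ be a finite class with values in a set whose distinct elements are at least $\Delta>0$ apart. Suppose that $\RRad_m(\G)\le u$ under $P$, where $u>0$. Then $\G$ has an $L_1(P)$ cover of radius $Cu$ by at most $\exp(Cmu/\Delta)$ of its members, where $C$ is absolute.
\end{lem}

\begin{proof}
Symmetrisation and contraction give $\E_S\sup_{g,g'}(P-P_S)|g-g'|\le4u$. This supremum and $\Rad_S(\G)$ are nonnegative, so for some $S$ both are at most $5u$. Apply (F4) on $S$, with $b=5mu$ and $s^2=b\Delta$. Two members in the same translate differ on $S$ by a vector $d=d'+d''$ with $\|d'\|_1\le2Cb$ and $\|d''\|_2\le2s$. Every nonzero entry of $d$ has size at least $\Delta$. Considering which of $|d'_k|,|d''_k|$ is larger gives $|d_k|\le2|d'_k|+4|d''_k|^2/\Delta$. Hence $\|d\|_1\le(4C+16)b$. The two members are thus within $O(u)$ in $L_1(P_S)$, and so in $L_1(P)$. Choose one member from each nonempty translate.
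\end{proof}

The second estimate says that a function which does not know the direction $j$ cannot correlate with the $j$th summand of $\Theta_w$, even given the $j$th slope.

\begin{lem}\label{lem:fourier}
Let $\Gamma_x\colon\FF^2\to[-1,1]$ be arbitrary functions indexed by $x\in\X_0$. If $x\in\X_0$, $j\in[L]$ and $s,w\in\FF$ are independent and uniform, then
\[
 \E_{x,j,s}\big|\E_w\Gamma_x(w,s+\lambda_jw)\chi(wt_j)\big|\le3q^{-1/8}.
\]
\end{lem}

\begin{proof}
Expand $\Gamma_x(w,z)=\sum_{\alpha,\xi}\widehat\Gamma_x(\alpha,\xi)\chi(\alpha w+\xi z)$. The squared coefficients sum to at most one. Since $\FF$ has characteristic two, the inner expectation equals $\sum_\xi\widehat\Gamma_x(t_j+\lambda_j\xi,\xi)\chi(\xi s)$. Its mean square over $s$ is the sum of the squared coefficients on the set $\{(\alpha,\xi):\alpha=t_j+\lambda_j\xi\}$.

Any three of these $L$ sets have a common point with probability $1/q$ over $x$. If no three have one, then each coefficient is counted for at most two values of $j$. The mean square over $x,j,s$ is therefore at most $2/L+L^3/q\le5q^{-1/4}$. Cauchy--Schwarz completes the proof.
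\end{proof}

\subsection{Small bias forces large complexity}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
We first prove (ii) for the finite class $\Hil$. Let $A$ be a quantiser with $\bias(A)\le a/16$.

\emph{A random marginal.} Independently in each copy $i$, choose a uniform point, direction and slope, and let $\ell_i$ be the line they determine. Given $\ell_i$, the chosen point is uniform on it. Let $P$ be uniform on the union of the $N$ lines. Draw $U\sim P^n$, and let $I$ be the set of copies that $U$ misses. Then $|I|\ge N/2$, and $I$ is independent of the lines. Given $U$ and the other lines, a line $\ell_i$ with $i\in I$ still has its original distribution.

For each $w\in\FF$ there is exactly one support with parameter $w$ that contains $\ell_i$. If $\ell_i$ has direction $j$ and slope $s$, that support has $z_i=s+\lambda_jw$. These supports define a function $f_w\in\Hil$. Put $G_w=A_{U,\omega}f_w$. With the lines, $U$ and $\omega$ fixed, write
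\[
 \langle\Psi\rangle=\frac1N\sum_{i\in I}\E_{w\in\FF}\,\E_{x\in\ell_i}\Psi(w,i,x).
\]
For $w\ne0$ and uniform $x\in\X_0$, the signs $\chi(wt_j)$ are independent and uniform. Hence $\E_x\cos^2\Theta_w=\frac12+\frac12(\cos2\theta)^L\ge\frac12$. It follows that $\E\langle f_w\cos\Theta\rangle=a\,\E\langle\cos^2\Theta\rangle\ge a/8$. The function $f_w$ depends on the lines and on $w$, but not on $U$. So the bias assumption applies to it, and gives
\begin{equation}\label{eq:corr}
 \E\langle G\cos\Theta\rangle\ge a/16 .
\end{equation}
We now bound the left side from above.

\emph{Removing small gaps.} Fix the lines, $U$ and $\omega$. Put
\[
 u=\RRad_m(A_{U,\omega}\Hil)+q^{-1/8},\qquad\Delta=u/(K\theta).
\]
Let $v_1<v_2<\cdots$ be the levels, and put $c_1=v_1$ and $c_l=v_l-v_{l-1}$ for $l\ge2$. Then $G=\sum_lc_l\ind[G\ge v_l]$. Obtain $G'$ by deleting the terms with $l\ge2$ and $c_l<\Delta$. We have $|G-G'|\le K\Delta$ and $|G'|\le B$. The levels of $G'$ are at least $\Delta$ apart, and $G'$ is a $1$-Lipschitz function of $G$.

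By contraction and Lemma \ref{lem:cover}, the class $\{G'_w:w\in\FF\}$ has an $L_1(P)$ cover of radius $Cu$ and size at most $\exp(CmK\theta)$. By \eqref{eq:param}, this size is at most $\sqrt q$ if $\kappa$ is small.

\emph{An identity on each line.} On a line of direction $j$, put $b=\chi(wt_j)$ and $\Theta'=\Theta-\theta b$. For fixed $w$, the phase $\Theta'$ is constant along the line. Expanding $\sin(\Theta-\theta b)$ and multiplying by $b\in\{-1,1\}$ gives
\begin{equation}\label{eq:trig}
 \sin\theta\,\cos\Theta=\cos\theta\;b\sin\Theta-b\sin\Theta' .
\end{equation}
We show that $G'$ has small correlation with each term on the right.

For the second term, let $g$ be a centre of the cover and let $\hat g_i(w)=\E_{x\in\ell_i}g(i,x)\chi(wt_j)$, where $j$ is the direction of $\ell_i$. Parseval's identity gives $\sum_w\hat g_i(w)^2\le B^2$. There are at most $\sqrt q$ centres, so $\E_w\max_g|\hat g_i(w)|\le Bq^{-1/4}$. Replace each $G'_w$ by its centre. As $\sin\Theta'$ is constant on each line, we obtain
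\begin{equation}\label{eq:second}
 |\langle G'b\sin\Theta'\rangle|\le Cu+Bq^{-1/4}.
\end{equation}

For the first term, whichever gaps were deleted, we have
\[
 |\langle G'b\sin\Theta\rangle|\le\Xi\coloneqq\sum_l|c_l|\,\big|\langle\ind[G\ge v_l]\,b\sin\Theta\rangle\big| .
\]
Condition on $U$ and $\omega$, which fixes the levels and the operator. Fix $l$ and $i\in I$, and condition also on all lines other than $\ell_i$. For $x\in\X_0$ and $w,z\in\FF$, let $f^{x,w,z}\in\Hil$ be the function with parameter $w$ whose support in copy $i$ has $z_i=z$ and contains $x$, and whose other supports contain the given lines. The function
\[
 \Gamma_x(w,z)=\ind\big[A_{U,\omega}f^{x,w,z}(i,x)\ge v_l\big]\sin\Theta_w(x)
\]
does not depend on $\ell_i$. If $\ell_i$ passes through $x$ with direction $j$ and slope $s$, then $f_w=f^{x,w,s+\lambda_jw}$. Lemma \ref{lem:fourier} therefore gives
\[
 \E_{\ell_i}\big|\E_w\E_{x\in\ell_i}\ind[G\ge v_l]\,b\sin\Theta\big|\le3q^{-1/8}.
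\]
Since $\sum_l|c_l|\le3B$, we conclude that $\E\,\Xi\le9Bq^{-1/8}$.

\emph{Conclusion of (ii).} Combining \eqref{eq:trig}, \eqref{eq:second} and $K\Delta\sin\theta\le u$ gives
\[
 \sin\theta\,\langle G\cos\Theta\rangle\le(C+1)u+\Xi+Bq^{-1/4}.
\]
Take expectations, and use \eqref{eq:corr} and $\sin\theta\ge\theta/2$. This yields
\[
 \eps/32\le(C+1)\comp_m(A)+(C+1+10B)2^{-k/8}.
\]
As $k=\lfloor\eps^{-p}/4\rfloor$ and $\eps\le\kappa$, the last term is at most $\eps/64$ for small $\kappa$. Hence $\comp_m(A)\gtrsim T$.

\emph{Proof of (i).} On $d$ points, take the zero function and all functions with values $\pm\gamma$, where $\gamma=d^{-1/p}$. This class satisfies Assumption \ref{ass:fat}. Let $P$ be uniform, and let $\xi_x$ be the sum of the Rademacher signs at $x$ in a sample of size $m$. Choose $f(x)=\gamma\operatorname{sign}\xi_x$, breaking ties at random. This $f$ is independent of $U$ and of the $|\xi_x|$. So
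\[
 \comp_m(A)\ge\frac1m\E\sum_x\xi_x\,\E_\omega A_{U,\omega}f(x)\ge\nu\,(\gamma-\bias(A)),\qquad\text{where }\nu=\frac{d\,\E|\xi_x|}{m}\le1 .
\]
Thus $\bias(A)+\comp_m(A)\ge\nu\gamma$. For $d=m$ we have $\nu\ge1/e$, and for $d=1$ we have $\nu\ge1/\sqrt{2m}$. These two choices give (i).

\emph{A single class.} Place the countably many finite classes above on disjoint domains, extend their members by zero, and let $\Hil^*$ be their union. A shattered set lies in one of these domains, because some function must be nonzero on all of it. Each class already contains zero, so $\Hil^*$ satisfies Assumption \ref{ass:fat}. A quantiser of $\Hil^*$ restricts to a quantiser of each class, with no larger bias or complexity. This completes the proof.
\end{proof}

\section{Discussion and potential extensions}\label{sec:disc}

\subsection{A threshold at fixed granularity}

In \cite{TK} the granularity is fixed by the hardware, and a sensitivity of the same order is accepted. In that setting unlabelled data have a threshold effect.

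\begin{cor}\label{cor:threshold}
There is $c=c(p)>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $n\ge K^p$, every class satisfying Assumption \ref{ass:fat} has a deterministic $(K,n)$-quantiser with $\sens(A)\lesssim1/K$ and $\comp_m(A)\lesssim\sqrt{K^p/m}$ for all $m$.
\item[(ii)] If $t>0$ and $n+1\le ct^{-p}$, every $(K,n)$-quantiser of $\Hil^*$ with $\sens(A)\le t$ has $\comp_m(A)\gtrsim(t/(Km))^{1/(p+1)}$ for all $m>n$.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), let $\pi f$ be a nearest point to $f$ in a minimal $1/K$-net inside $\Hil$ for $\|\cdot\|_U$. Round $\pi f$ to the nearest of $K$ equally spaced levels from $-1$ to $1$. The complexity bound follows from (F1) and Massart's lemma. Lemma \ref{lem:sparse}, with an independent sample of size $n$, gives
\[
 \E_UP(|f-\pi f|>\gamma)\lesssim\min\big\{1,\ (K\gamma)^{-2}+(K\gamma)^{-(p+1)/2}\big\}.
\]
Integrating over $\gamma$ bounds the sensitivity. Part (ii) follows from Proposition \ref{prop:lower}(ii) and $\bias(A)\le\sens(A)$.
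\end{proof}

\subsection{Scope of the results}

A class satisfying Assumption \ref{ass:fat} with an exponent at most one satisfies it with every $p>1$, so stochastic rounding gives it complexity at most $m^{-1/2+o(1)}$. The polynomial price therefore begins exactly above $p=1$. We have not determined the logarithmic factors at $p=1$ and $p=2$.

The theorem concerns the precision of outputs, not the storage of weights. Its lower bound is for uniform convergence over the quantised class, which is what the guarantees of \cite{TK} for training through the operator rest on. It does not constrain a learner that trains at full precision and rounds afterwards with a fresh seed. The bound is also a worst case over classes, and particular classes can have better quantisers. Finally, the calibrated quantiser uses nets and is not claimed to be computationally efficient.

\section{Conclusions}

We have determined, up to constant factors, how labelled data, unlabelled data and output precision combine in the complexity of a quantised class. (1) Among schemes that see no data, none improves on stochastic rounding in the worst case, and at fixed precision all lose a power of the sample size. (2) Unlabelled data can replace precision, with $n$ points acting as a factor $n^{1/p}$ on the number of levels. (3) With no more unlabelled points than labelled ones, one bit suffices to retain the full precision rate without bias. It would be interesting to identify the structural properties of a class that allow it to avoid the price altogether, and to attain the optimal trade-off efficiently for specific architectures.

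\end{document}
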